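# Precedent Projection: From Distributional to Exact Individual Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributional individual fairness (DIF) is an average-case substitute for the Lipschitz condition of Dwork et al. We show that the substitute is enough to enforce the original. Serve individuals one at a time, and give each the output nearest to the model's prediction that is Lipschitz-consistent with all earlier outputs. For Euclidean metrics, we prove that these corrections never accumulate. An $(\epsilon,\delta)$-DIF model yields exactly $2\delta/\epsilon$-Lipschitz outputs with expected correction at most $2\delta$, whatever the dimensions, the horizon and the other arrivals. No sequential rule can guarantee a smaller Lipschitz constant at bounded cost. It follows that the SenSeI regularizer equals the price of exact individual fairness up to a sharp factor of two. We also obtain dimension-free guarantees in total variation, and guarantees with a logarithmic loss for arbitrary fair metrics.

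## 1 Introduction

Dwork et al. (2012) call a model individually fair if it is Lipschitz with respect to a fair metric. The appeal of this definition is that it protects every pair of individuals. That also makes it hard to use, since flexible models are difficult to train or verify under a global Lipschitz constraint.

Yurochkin & Sun (2021) therefore introduced DIF, together with the SenSeI regularizer that enforces it. They argue that DIF keeps the intent of the original definition, but their formal comparison is a Markov inequality that covers most individuals at a single scale. A DIF model may still treat two people at fair distance zero very differently. In this paper, we ask whether DIF can be converted into the original guarantee. It can, provided that the deployed system remembers its decisions. Our contributions are as follows.

1. We prove an online form of Kirszbraun's theorem. If vector-valued predictions are greedily made consistent with earlier outputs, then each correction is bounded by a single violation of the *uncorrected* predictions.
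2. We deduce that, for Euclidean metrics, every DIF model can be deployed with exact individual fairness. This takes one model evaluation and one convex program per individual. Up to a factor of two, the cost is the SenSeI regularizer.
3. We show that the resulting Lipschitz constant is optimal among all sequential rules.
4. We extend the conversion to total variation, with constants independent of the number of classes, and to arbitrary fair metrics.

## 2 Enforcing exact individual fairness with precedent projection

### 2.1 Fair models and fair deployments

Let $\mathcal X$ be a Polish space with input distribution $P_X$ and a continuous fair metric $d_{\mathcal X}$. Distinct inputs may be at distance zero. Let $h:\mathcal X\to\mathcal Y$ be a continuous model, and let $\epsilon,\delta>0$. Following Yurochkin & Sun (2021), $h$ is **$(\epsilon,\delta)$-DIF** if $R(h)\le\delta$, where

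$$R(h)\triangleq\sup\big\{\mathbf E\,d_{\mathcal Y}(h(X),h(X')):\ X\sim P_X,\ \mathbf E\,d_{\mathcal X}(X,X')\le\epsilon\big\}.$$

They show that

$$R(h)=\inf_{\lambda\ge0}\{\lambda\epsilon+\mathbf E\,r_\lambda(h,X)\},\qquad r_\lambda(h,x)\triangleq\sup_{x'}\{d_{\mathcal Y}(h(x),h(x'))-\lambda d_{\mathcal X}(x,x')\}.\tag{1}$$

Their implementation squares both distances. We call that version **squared DIF**.

We say that $d_{\mathcal X}$ is **Euclidean** if $d_{\mathcal X}(x,x')=\|\varphi(x)-\varphi(x')\|$ for a map $\varphi$ into a Hilbert space. Examples are Mahalanobis, kernel and embedding distances, including all the fair metrics in the SenSeI experiments.

**Definition 2.1 (fair deployment).** In round $t$, a *deployment rule* receives an input $x_t$ and the prediction $y_t=h(x_t)$, and irrevocably outputs $g_t\in\mathcal Y$. It has no other access to $h$. Write $d_{st}\triangleq d_{\mathcal X}(x_s,x_t)$. The rule is *$L$-fair* if, on every stream,

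$$d_{\mathcal Y}(g_s,g_t)\le L\,d_{st}\quad\text{for all }s,t.$$

This is the original Lipschitz condition, imposed on everyone who is ever served. Gupta & Kamble (2021) call it fairness across time. It has no slack or failure probability, and it covers fictitious inputs submitted by an auditor who knows $h$.

### 2.2 Precedent projection

Let $\mathcal Y$ be a convex subset of a Hilbert space, such as a space of logits, and let $d_{\mathcal Y}$ be the norm distance.

> **Algorithm 1: Precedent projection**
>
> **input:** $L>0$
>
> **for** $t=1,2,\dots$, receive $(x_t,y_t)$ and output
> $$g_t\gets\arg\min_g\big\{\|g-y_t\|:\ \|g-g_s\|\le L\,d_{st}\text{ for all }s<t\big\}.$$

The algorithm is fair by construction, so the issue is accuracy. Each corrected output constrains later outputs, which constrain still later ones. With vector-valued outputs, several constraints can combine to force a correction larger than any one of them would. One might expect an adversary to be able to push the outputs ever further from $h$. Our main theorem rules this out.

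**Theorem 2.2 (online Kirszbraun theorem).** *Let $d_{\mathcal X}$ be Euclidean. On any stream $(x_t,y_t)$, Algorithm 1 is well defined and $L$-fair, and $g_t\in\operatorname{conv}\{y_1,\dots,y_t\}$. For every $t$ and every vector $v$,*

$$\|g_t-v\|^2\le\max_{s\le t}\Big\{\|y_s-v\|^2-\tfrac{L^2}{4}d_{st}^2\Big\},\tag{2}$$

$$\|g_t-v\|\le2\max_{s\le t}\Big\{\|y_s-v\|-\tfrac L2d_{st}\Big\}.\tag{3}$$

All proofs are in Appendix A. The idea is that the Lagrange multipliers of the projections define a random walk backwards in time. Along this walk the outputs form a martingale, whose increments dominate those of a second martingale through the inputs. The factor two is the constant in Doob's maximal inequality.

With $v=y_t$, the right side of (3) is at most $2r_{L/2}(h,x_t)$. In fact, it involves only inputs that have arrived. A violation that nobody finds costs nothing, and the nonconvex maximization in (1) never has to be solved.

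Scalar outputs are much easier to handle, and they require no assumption on the metric.

**Proposition 2.3.** *For real-valued predictions and any $d_{\mathcal X}$, Algorithm 1 is well defined, and*
$$\min_{s\le t}\{y_s+Ld_{st}\}\le g_t\le\max_{s\le t}\{y_s-Ld_{st}\}.$$

### 2.3 DIF as the price of individual fairness

**Corollary 2.4.** *In the setting of Theorem 2.2, consider any round with $x_t\sim P_X$. The other inputs are arbitrary and may depend on $x_t$.*

1. *If $h$ is $(\epsilon,\delta)$-DIF and $L=2\delta/\epsilon$, then $\mathbf E\|g_t-h(x_t)\|\le2\delta$.*
2. *If $h$ is $(\epsilon,\delta)$-squared DIF and $L=2\sqrt{\delta/\epsilon}$, then $\mathbf E\|g_t-h(x_t)\|^2\le\delta$.*

There is also a converse, which holds for each model. Let $c_L(h,x)$ be the supremum of the correction $\|g_t-h(x)\|$ made by Algorithm 1 over all finite streams that end at $x_t=x$. Define the price of deploying $h$ fairly by

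$$C(h)\triangleq\inf_{L>0}\{L\epsilon+\mathbf E\,c_L(h,X)\},$$

using outer expectation if necessary. Here $\epsilon$ is the rate at which the Lipschitz constant is traded against corrections.

**Corollary 2.5.** *In the setting of Theorem 2.2, $r_L(h,x)\le c_L(h,x)\le2r_{L/2}(h,x)$, and*
$$R(h)\le C(h)\le2R(h).$$
*The constant 2 in this display is optimal. For real-valued $h$ and any $d_{\mathcal X}$, $C(h)=R(h)$.*

The lower bounds apply to every $L$-fair rule that leaves its first prediction unchanged. Thus a small SenSeI regularizer is both necessary and sufficient for deploying a model cheaply with exact fairness.

### 2.4 Consequences for fair regularization and adversarial training

Suppose that $(x_t,Y_t)$ has the law of a labeled example $(X,Y)$. If the loss $\ell$ is $\kappa$-Lipschitz in the prediction, then (3) gives

$$\mathbf E\,\ell(Y_t,g_t)\le\mathbf E\big[\ell(Y,h(X))+2\kappa\,r_{L/2}(h,X)\big].$$

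Up to an additive constant, the right side is the SenSeI objective with multiplier $L/2$ and regularization parameter $2\kappa$. For the squared loss, we may instead take $v=Y_t$ in (2):

$$\mathbf E\|g_t-Y_t\|^2\le\mathbf E\sup_{x'}\Big\{\|h(x')-Y\|^2-\tfrac{L^2}{4}d_{\mathcal X}(X,x')^2\Big\}.$$

This is the penalized adversarial risk of Sinha et al. (2018), on which SenSR is based (Yurochkin et al., 2020). Both training objectives therefore bound the risk of an exactly fair system.

### 2.5 Related work

Three lines of work are close to ours. The first learns or certifies relaxations of individual fairness (Rothblum & Yona, 2018; Yurochkin et al., 2020; Yurochkin & Sun, 2021; Wicker et al., 2023). We start from such a relaxation and recover the exact condition.

The second corrects predictions after training. Petersen et al. (2021) consider projecting a batch onto the Lipschitz constraints. They then develop a Laplacian relaxation, which handles new inputs but does not enforce the constraints. Adding scalar decisions one at a time appears in Heidari & Krause (2018) and Dwork & Ilvento (2019). We claim no novelty for the greedy rule itself; our contribution is its analysis for vectors and its optimality. Gupta & Kamble (2021) show that fairness across time forces linear regret when utilities must be learned, whereas our model is already trained. Local Lipschitz filters need no memory, but can require exponentially many model evaluations (Jha & Raskhodnikova, 2013; Lange et al., 2023).

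The third is Lipschitz extension. Kirszbraun's theorem (1934) makes each step of Algorithm 1 feasible, and Zaichyk et al. (2019) use it for batch regression. It does not keep the extension near a given map, and vector-valued extensions generally cannot preserve that distance (Ciosmak, 2021). Markov chains and martingales entered extension theory through Ball (1992) and Naor et al. (2006), whose arguments inspired ours. Ball's problem of extending maps from Hilbert space into $L_1$ was recently solved by Naor (2026); see also OpenAI (2026). These results assume that the whole map is known in advance.

## 3 Theoretical properties of fair deployment

We first show that no rule improves on the Lipschitz constants in Corollary 2.4. We then treat other metrics.

**Notation.** Let $L^*=2\delta/\epsilon$ for DIF and $L^*=2\sqrt{\delta/\epsilon}$ for squared DIF. For $\lambda>0$, the *observed violation* in round $t$ is

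$$\hat r_\lambda(t)\triangleq\max_{s\le t}\{d_{\mathcal Y}(y_s,y_t)-\lambda d_{st}\}\in[0,r_\lambda(h,x_t)].$$

**Theorem 3.1 (optimality).** *Both statements below hold even for randomized rules that know $P_X$ and all the inputs in advance.*

1. *Let $0<\gamma\le1$, $A>0$ and $n=\lceil12/\gamma^2\rceil$. Let $P_X$ be the point mass at $0\in\mathbb R$. There are a stream of $n+2$ inputs ending at $0$ and a finite family of $(\epsilon,\delta)$-DIF models $\mathbb R\to\mathbb R^n$ such that every $(1-\gamma/2)L^*$-fair rule has expected final correction at least $A$ on some model in the family. The same holds for squared DIF.*
2. *For squared DIF, no $L$-fair rule guarantees a mean squared correction below $\delta$, however large $L$ is.*

For squared DIF, this determines the whole trade-off. Below $L^*$ no finite error can be guaranteed, and from $L^*$ on the optimal error is exactly $\delta$.

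The factor two is caused by irrevocability. Given a whole batch, put $\rho_t=\max_s\{\|y_s-y_t\|^2-L^2d_{st}^2\}$ and let the $e_t$ be orthonormal. The map $(L\varphi(x_t),\sqrt{\rho_t/2}\,e_t)\mapsto y_t$ is 1-Lipschitz. Evaluating a Kirszbraun extension at $(L\varphi(x_t),0)$ gives $L$-Lipschitz outputs with squared corrections at most $\rho_t/2$, so nothing is lost in $L$.

Dwork et al. (2012) compare randomized decisions in total variation. With $K$ classes, comparing this distance directly with the Euclidean norm would lose a factor of order $\sqrt K$. That loss is avoidable.

**Theorem 3.2 (total variation).** *Let $d_{\mathcal X}$ be Euclidean and let $\mathcal Y$ be the probability simplex on $K$ classes, with the total variation distance. For every $\lambda>0$, there is an explicit $108\lambda$-fair rule with $d_{\mathcal Y}(g_t,y_t)\le15\,\hat r_\lambda(t)$ for all $t$.*

If the domain of a $\lambda$-Lipschitz map is presented first, the rule leaves its values unchanged and then extends it. Theorem 3.2 is therefore an online strengthening of the finite form of the solution to Ball's problem.

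**Theorem 3.3 (arbitrary fair metrics).** *Let $d_{\mathcal X}$ be arbitrary and let $\mathcal Y$ be a convex subset of a normed space. For streams of length at most $T$ and every $\lambda>0$, there is an explicit $102\lambda\log(T+1)$-fair rule with $\|g_t-y_t\|\le3\,\hat r_\lambda(t)$ for all $t$.*

*Conversely, let $B>0$ and $T=2^k$. There is an instance with Euclidean outputs on which corrections of at most $B\,r_\lambda(h,x_t)$ require $L\ge\lambda\sqrt{k}/(2B)$.*

For an $(\epsilon,\delta)$-DIF model, $\lambda=\delta/\epsilon$ and $x_t\sim P_X$, these two rules have expected corrections at most $15\delta$ and $3\delta$. We have not optimized their constants.

## 4 Summary and discussion

We showed that DIF measures the cost of deploying a model with exact individual fairness. For Euclidean metrics, projecting onto precedent attains the optimal Lipschitz constant, and its guarantee does not depend on the dimensions or the horizon.

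Our rules store past decisions, so their work per round grows with time and their outputs depend on the order of arrival. We leave two questions open. One is whether the factor two persists for expected corrections when all arrivals are i.i.d. The other is where the optimal loss for arbitrary metrics lies between $\sqrt{\log T}$ and $\log T$.

## A Proofs

### A.1 Precedent projection

**Theorem 2.2 (restated).** *For Euclidean $d_{\mathcal X}$, Algorithm 1 is well defined and $L$-fair, $g_t\in\operatorname{conv}\{y_1,\dots,y_t\}$, and (2) and (3) hold.*

*Proof.* Fix a finite stream and put $z_t=\varphi(x_t)$. Kirszbraun's theorem states that a Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant. By induction, each feasible set is nonempty. It is also closed and convex, so the algorithm is well defined and $L$-fair.

Orthogonal projection onto the span of the predictions preserves feasibility and does not increase the objective. We may therefore work in finite dimensions. If $d_{st}=0$ for some $s<t$, then $g_t=g_s$. Such a round adds no new constraint and inherits its conclusions from round $s$. We delete these rounds and assume that $d_{st}>0$ for $s\ne t$.

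We first analyze a variant that uses the constant $L_i$ in round $i$, where $L<L_1<L_2<\cdots$. Step 4 removes this modification.

**Step 1: one projection.** For $i\ge2$, Kirszbraun's theorem with constant $L_{i-1}$ gives a strictly feasible point in round $i$. Hence there are Lagrange multipliers $\mu_{is}\ge0$, supported on the active constraints, with

$$g_i-y_i+\sum_{s<i}\mu_{is}(g_i-g_s)=0.$$

This also holds for $i=1$, with an empty sum. Set $\alpha_i=(1+\sum_s\mu_{is})^{-1}>0$ and $p_{is}=\alpha_i\mu_{is}$. These weights sum to one, and

$$g_i=\alpha_iy_i+\sum_{s<i}p_{is}g_s,\qquad z_i=\alpha_iz_i^\dagger+\sum_{s<i}p_{is}z_s,\tag{4}$$

where the second equation defines $z_i^\dagger$.

For $s$ with $p_{is}>0$, put $a_s=g_s-g_i$ and $b_s=L_i(z_s-z_i)$. The constraint is active, so $\|a_s\|=\|b_s\|$. The earlier outputs are $L_i$-Lipschitz, so $\|a_s-a_{s'}\|\le\|b_s-b_{s'}\|$. As in the classical proof of Kirszbraun's theorem, it follows that $\langle a_s,a_{s'}\rangle\ge\langle b_s,b_{s'}\rangle$. Therefore $\|\sum_sp_{is}a_s\|\ge\|\sum_sp_{is}b_s\|$. Using (4), we obtain

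$$\|y_i-g_i\|\ge L\|z_i^\dagger-z_i\|,\qquad\|g_s-g_i\|\ge L\|z_s-z_i\|\ \text{ whenever }p_{is}>0.\tag{5}$$

**Step 2: two martingales.** Start a random walk at $t$. From $i$, it moves to $s<i$ with probability $p_{is}$ and halts with probability $\alpha_i$. It halts within $t$ steps, at an index that we call $\tau$.

Let $(G_k,Z_k)=(g_i,z_i)$ if the walk is at $i$ after $k$ steps and has not halted. Let $(G_k,Z_k)=(y_\tau,z_\tau^\dagger)$ once it has halted. By (4), both processes are martingales. In particular $g_t=\mathbf E\,y_\tau$, which proves the claim about the convex hull.

By (5), $\|G_{k+1}-G_k\|\ge L\|Z_{k+1}-Z_k\|$ almost surely. Martingale increments are orthogonal, so

$$\mathbf E\|y_\tau-g_t\|^2\ge4\,\mathbf EN^2,\qquad N\triangleq\tfrac L2\|Z_t-Z_0\|.\tag{6}$$

**Step 3: the maximal inequality.** Let $M=\frac L2\max_{k\le t}\|Z_k-Z_0\|$. Since $Z$ starts at $z_t$ and visits $z_\tau$, we have $M\ge\frac L2d_{\tau t}$. Doob's inequality for the submartingale $\frac L2\|Z_k-Z_0\|$ gives

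$$u\,\mathbf P(M>u)\le\mathbf E[N\mathbf 1\{M>u\}]\quad\text{for }u>0.$$

Fix $r\ge0$, put $W=(M-r)_+$, and integrate over $u>r$:

$$\tfrac12\mathbf E[W^2+2rW]\le\mathbf E[NW]\le\mathbf EN^2+\tfrac14\mathbf EW^2.$$

Hence $\mathbf E(M+r)^2\le\mathbf E(W+2r)^2\le4\mathbf EN^2+4r^2$. Combining this with (6) and $g_t=\mathbf E\,y_\tau$ gives

$$\begin{aligned}\|g_t-v\|^2&=\mathbf E\|y_\tau-v\|^2-\mathbf E\|y_\tau-g_t\|^2\\&\le\mathbf E\Big[\|y_\tau-v\|^2-\big(\tfrac L2d_{\tau t}+r\big)^2\Big]+4r^2.\end{aligned}$$

Taking $r=0$ proves (2). Now take $r=\max_{s\le t}\{\|y_s-v\|-\frac L2d_{st}\}$, which is nonnegative because $s=t$ is allowed. The expression in brackets is then nonpositive, which proves (3).

**Step 4: constant $L$.** Take $L_i=L+i\eta$ and let $\eta\downarrow0$. We show by induction on $i$ that the variant's outputs converge to those of Algorithm 1. The first output is always $y_1$. In round $i\ge2$, the variant's outputs are bounded, and their cluster points lie in the feasible set $S$ of Algorithm 1. If $S$ is a single point, we are done.

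Otherwise, the midpoint of two distinct points of $S$ is strictly feasible, because balls are strictly convex. Strictly feasible points are then dense in $S$, and each is feasible for the variant when $\eta$ is small. Every cluster point is thus at least as close to $y_i$ as every point of $S$, so it equals $g_i$. All the conclusions pass to the limit. ∎

**Remark (finite precision).** Let $\mathcal Y=\mathbb R^K$ and $0<\eta<1$, and use $L_i=(1-\eta2^{-i})L$. It suffices to output a point $g_i$ within distance

$$\min\Big\{\eta2^{-i},\ \tfrac12(L_{i+1}-L_i)\min_{s<i}d_{si}\Big\}$$

of the exact projection $g_i^*$. The first $i$ outputs are then $\frac12(L_i+L_{i+1})$-Lipschitz. Thus $L$-fairness is exact, and the next feasible set contains a ball of known radius. The ellipsoid method reaches the required accuracy in time polynomial in $i$, $K$, the input length and $\log(1/\eta)$.

Step 1 applies to $g_i^*$. In Step 2, start $G$ at $g_t$ and give it the increments $g_s-g_i^*$ or $y_i-g_i^*$. It ends within $\eta$ of $y_\tau$. Hence (2) and (3) hold with $(1-\eta)L$ in place of $L$ and $\|y_s-v\|+\eta$ in place of $\|y_s-v\|$.

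**Proposition 2.3 (restated).** *For scalar predictions, $\min_{s\le t}\{y_s+Ld_{st}\}\le g_t\le\max_{s\le t}\{y_s-Ld_{st}\}$.*

*Proof.* The intervals $[g_s-Ld_{st},g_s+Ld_{st}]$ intersect pairwise, so they have a common point. The upper bound is clear if $g_t\le y_t$. Otherwise $g_t=g_s-Ld_{st}$ for some $s<t$. By induction, there is a $j\le s$ with

$$g_t\le y_j-Ld_{js}-Ld_{st}\le y_j-Ld_{jt}.$$

The lower bound is symmetric. ∎

### A.2 DIF and the price of individual fairness

We need (1) with the infimum attained, for both versions of DIF. We include the standard concavity argument (cf. Zhang et al., 2022).

**Lemma A.1.** *If $R(h)<\infty$, then $R(h)=\min_{\lambda\ge0}\{\lambda\epsilon+\mathbf E\,r_\lambda(h,X)\}$. If $R(h)\le\delta$, then $\mathbf E\,r_{\delta/\epsilon}(h,X)\le\delta$. Both claims remain true when the distances are squared.*

*Proof.* The inequality $R(h)\le\lambda\epsilon+\mathbf E\,r_\lambda$ is immediate from the definitions. Let $R_c$ be the regularizer with budget $c$ in place of $\epsilon$. It is nonnegative and nondecreasing in $c$, and mixing couplings shows that it is concave. It therefore has a supergradient $\lambda\ge0$ at $\epsilon$.

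Let $(w_i)$ be dense in $\mathcal X$. Let $T_n(x)$ be the first maximizer of the expression defining $r_\lambda(h,x)$ among $x$ and those of $w_1,\dots,w_n$ within fair distance $n$ of $x$. Then $c=\mathbf E\,d_{\mathcal X}(X,T_n(X))$ is finite, and

$$\mathbf E\,d_{\mathcal Y}(h(X),h(T_n(X)))-\lambda c\le R_c-\lambda c\le R_\epsilon-\lambda\epsilon.$$

Monotone convergence gives $\lambda\epsilon+\mathbf E\,r_\lambda\le R(h)$. If $R(h)\le\delta$, then $\lambda\le\delta/\epsilon$, so $\mathbf E\,r_{\delta/\epsilon}\le\mathbf E\,r_\lambda\le\delta$. We did not use the triangle inequality, so the argument also covers squared distances. ∎

*Proof of Corollary 2.4.* Take $v=h(x_t)$ in (3) or (2). Bound the maximum by the supremum over $\mathcal X$, which depends on $x_t$ alone, and apply Lemma A.1. ∎

*Proof of Corollary 2.5.* On the stream $(x',x)$ we have $g_1=h(x')$, so
$$\|g_2-h(x)\|\ge\|h(x')-h(x)\|-Ld_{\mathcal X}(x,x').$$
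Thus $c_L\ge r_L$. Inequality (3) gives $c_L\le2r_{L/2}$, and for scalar outputs Proposition 2.3 gives $c_L\le r_L$. The comparisons between $C$ and $R$ now follow from (1). Restricting its infimum to $\lambda>0$ changes nothing, since $r_\lambda\le r_0$. We prove that the constant is optimal at the end of the next subsection. ∎

### A.3 Optimality

**Theorem 3.1 (restated).** *No $(1-\gamma/2)L^*$-fair rule guarantees a bounded expected correction. For squared DIF, no fair rule guarantees a mean squared correction below $\delta$.*

*Proof.* **Part 1.** Rescale the outputs so that $\delta=\epsilon$ and $L^*=2$. Put $\theta=1-\gamma/2$. The stream is $x_j=A\theta^{j-n}$ for $0\le j\le n$, followed by $x_{n+1}=0$. For $\omega\in\{\pm1\}^n$, define

$$h_\omega(x_j)=\sum_{i=1}^j\omega_i\sqrt{x_{i-1}^2-x_i^2}\;e_i,\qquad0\le j\le n.$$

Interpolate linearly, and make $h_\omega$ constant on $(-\infty,x_n]$ and on $[x_0,\infty)$. Then $\|h_\omega(x_j)-h_\omega(0)\|^2=x_j^2-x_n^2$ for $j\le n$. By convexity, $\|h_\omega(x)-h_\omega(0)\|\le|x|$ everywhere. Each $h_\omega$ is therefore $(\epsilon,\epsilon)$-DIF in both versions.

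We may assume that the rule is deterministic. Indeed, if its expected final corrections are finite, then all its outputs are integrable. Averaging over its internal randomness preserves fairness and does not increase the expected correction.

Draw $\omega$ uniformly and put $\xi_j=(\mathbf E\|g_j-h_\omega(x_j)\|^2)^{1/2}$. For $j<n$, the vector $g_j-h_\omega(x_j)$ is independent of $\omega_{j+1}$, so

$$\mathbf E\|g_j-h_\omega(x_{j+1})\|^2=\xi_j^2+(1-\theta^2)x_j^2.$$

By fairness, the triangle inequality and Cauchy–Schwarz,

$$\begin{aligned}\xi_{j+1}&\ge\sqrt{\xi_j^2+(1-\theta^2)x_j^2}-(2-\gamma)(1-\theta)x_j\\&\ge\theta\xi_j+(1-\theta^2)x_j-(2-\gamma)(1-\theta)x_j\\&=\theta\xi_j+\tfrac{\gamma^2}4x_j.\end{aligned}$$

Thus $\xi_{j+1}/x_{j+1}\ge\xi_j/x_j+\gamma^2/4$, which gives $\xi_n\ge3x_n=3A$. In the last round the prediction does not change and the output moves by at most $2A$. Hence $\xi_{n+1}\ge A$, and some $\omega$ has final correction at least $A$.

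**Part 2.** Let $\mathcal X$ consist of two points $x',x$ at fair distance zero, with $P_X$ concentrated on $x$. The two models with $h(x')=0$ and $h(x)=\pm\sqrt\delta$ are $(\epsilon,\delta)$-squared DIF. On the stream $(x',x)$, fairness forces $g_2=g_1$, which is chosen before the sign is revealed. The squared correction, averaged over the two signs, is $g_1^2+\delta$. ∎

*Optimality in Corollary 2.5.* Algorithm 1 commutes with sign changes of the output coordinates, so its final correction is the same for every $h_\omega$. By Part 1, $c_L(h_\omega,0)\ge A$ for all $L\le2-\gamma$. Taking $A=2\epsilon$ gives $C(h_\omega)\ge(2-\gamma)\epsilon$, while $R(h_\omega)\le\epsilon$. ∎

### A.4 Total variation

In this subsection and the next, we construct the rules after rescaling $d_{\mathcal X}$ so that $\lambda=1$, and we write $r_t=\hat r_1(t)$. Both rules use a Lipschitz version of $r_t$ that can be computed online.

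**Lemma A.2.** *Let $\sigma_t$ be the output of Algorithm 1 with $L=2$ on the scalar stream $(x_t,r_t)$. Then $|\sigma_s-\sigma_t|\le2d_{st}$ and*
$$0\le\min_{j\le t}\{r_j+2d_{jt}\}\le\sigma_t\le2r_t.$$

*Proof.* For $i\le j\le t$, the triangle inequality through $y_t$ gives
$$d_{\mathcal Y}(y_i,y_j)-d_{ij}\le2r_t+d_{it}+d_{jt}-d_{ij}\le2r_t+2d_{jt}.$$
Hence $r_j-2d_{jt}\le2r_t$. Now apply Proposition 2.3. ∎

**Theorem 3.2 (restated).** *For Euclidean $d_{\mathcal X}$ and total variation, there is a $108\lambda$-fair rule with corrections at most $15\,\hat r_\lambda(t)$.*

We encode the predictions in a Hilbert space, run Algorithm 1 there, and decode with a map that is flat near the encoded points. This encoding and decoding scheme is the de-Höldering factorization of Naor (2026), and we credit the cubic decoder to OpenAI (2026). The new ingredients are Theorem 2.2 and an input metric that is built online.

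*Proof.* The statement is unchanged by rescaling $d_{\mathcal Y}$, so we use the $\ell_1$ norm.

**The input metric.** Define

$$D_{st}^2=\sqrt{k_{st}}-\tfrac12(\sigma_s+\sigma_t),\qquad k_{st}=d_{st}^2+\tfrac12(\sigma_s^2+\sigma_t^2).$$

Since $d_{\mathcal X}$ is Euclidean, the kernel $e^{-uk_{st}}$ is positive semidefinite for each $u>0$. The identity
$$\sqrt k=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-uk})u^{-3/2}\,du$$
then shows that $\sum_{s,t}c_sc_tD_{st}^2\le0$ whenever $\sum_tc_t=0$. Also $D_{tt}=0$. These two properties characterize squared Euclidean distances (Schoenberg, 1938), so $D$ is Euclidean.

Write $d=d_{st}$, $m=(\sigma_s+\sigma_t)/2$ and $w=|\sigma_s-\sigma_t|/2$. Then $w\le\min\{d,m\}$ and $D_{st}^2=\sqrt{d^2+w^2+m^2}-m$. We claim that

$$D_{st}^2\le d,\qquad mD_{st}^2\le d^2,\qquad d\le\tfrac32D_{st}^2+\tfrac34\sigma_t.\tag{7}$$

The first inequality follows from $w^2\le2dm$. The second follows from $2mD_{st}^2\le d^2+w^2$. For the third, Cauchy–Schwarz gives $\sqrt{d^2+w^2+m^2}\ge d/\sqrt2+(w+m)/2$. Since $m-w\le\sigma_t$, we get $D_{st}^2\ge d/\sqrt2-\sigma_t/2$.

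**Encoding.** Define $\chi(y)\in L_2([K]\times[0,1])$ by $\chi(y)(a,u)=\mathbf 1\{u\le y(a)\}$, with counting measure on $[K]$. Then $\|\chi(y)-\chi(y')\|_2^2=\|y-y'\|_1$.

Run Algorithm 1 with distances $D_{st}$, predictions $\chi(y_t)$ and $L=\sqrt6$. Call the outputs $F_t$. They are convex combinations of indicators, so they take values in $[0,1]$. By (2), (7) and Lemma A.2,

$$\|F_t-\chi(y_t)\|_2^2\le\max_{s\le t}\{r_t+d_{st}-\tfrac32D_{st}^2\}\le r_t+\tfrac34\sigma_t\le\tfrac52r_t.\tag{8}$$

For each $t$, Lemma A.2 provides a $j\le t$ with $r_j+2d_{jt}\le\sigma_t$. Passing through $F_j$ and using Cauchy–Schwarz,

$$\|F_t-\chi(y_j)\|_2\le\sqrt{6d_{jt}}+\sqrt{\tfrac52r_j}\le\sqrt{6\sigma_t}.\tag{9}$$

**Decoding.** Let $\psi(q)=3q^2-2q^3$ and $\Psi(F)(a)=\int_0^1\psi(F(a,u))\,du$. Then $\Psi(\chi(y))=y$. For $q\in[0,1]$ and $b\in\{0,1\}$, we have $0\le\psi'(q)\le6|q-b|$. Integrating this bound and applying Cauchy–Schwarz gives, for all $[0,1]$-valued $F,F'$ and all $y\in\mathcal Y$,

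$$\|\Psi(F)-\Psi(F')\|_1\le3\|F-F'\|_2\big(\|F-\chi(y)\|_2+\|F'-\chi(y)\|_2\big).\tag{10}$$

Taking $F=F_t$, $y=y_t$ and $F'=\chi(y_t)$, we obtain $\|\Psi(F_t)-y_t\|_1\le\frac{15}2r_t$ from (8).

Next, take any two rounds, labeled so that $\sigma_t\le\sigma_s$. Then $\sigma_t\le m$. Apply (10) with the $y_j$ from (9), and then use (7):

$$\|\Psi(F_s)-\Psi(F_t)\|_1\le3\sqrt6D_{st}\big(2\sqrt{6\sigma_t}+\sqrt6D_{st}\big)\le54\,d_{st}.$$

Finally, define a map from $\mathbb R_+^K$ to the simplex by
$$Q(v)=\frac{v}{\max\{1,\|v\|_1\}}+(1-\|v\|_1)_+e_1.$$
It fixes the simplex. It is 2-Lipschitz in $\ell_1$ on each of the convex regions $\|v\|_1\le1$ and $\|v\|_1\ge1$ of $\mathbb R_+^K$, and hence on all of $\mathbb R_+^K$. The rule $g_t=Q(\Psi(F_t))$ has the stated properties. ∎

### A.5 Arbitrary fair metrics

**Theorem 3.3 (restated).** *For any fair metric and any norm, there is a $102\lambda\log(T+1)$-fair rule with corrections at most $3\,\hat r_\lambda(t)$. A loss of order $\sqrt{\log T}$ is necessary in general.*

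*Proof.* **Upper bound.** We use the random partition method of Bartal (1996) and Lee & Naor (2005), at the scales given by Lemma A.2. Let $\beta=\log(T+1)$, and let $U_1,\dots,U_T$ be independent with density $f(u)\propto e^{-\beta u}$ on $[0,1]$. This density is decreasing and satisfies
$$f(u)=\beta\big(\mathbf P(U_1\ge u)+1/T\big).$$

Put $b_j(t)=r_j+2d_{jt}$, and say that $j$ *captures* $t$ if $b_j(t)\le(1+U_j)\sigma_t$. Let $\pi(t)$ be the least index that captures $t$. By Lemma A.2, $\pi(t)\le t$ always, so $g_t=\mathbf E\,y_{\pi(t)}$ can be computed in round $t$. Since $d_{\pi(t)t}\le\sigma_t$, we have $\|g_t-y_t\|\le\sigma_t+r_t\le3r_t$.

Fix $s,t$, and put $d=d_{st}$ and $\sigma=\max\{\sigma_s,\sigma_t\}$. For all $i,j$ we have $\|y_i-y_j\|\le d_{ij}+r_i+r_j$. Hence

$$\|y_{\pi(s)}-y_{\pi(t)}\|\le d+b_{\pi(s)}(s)+b_{\pi(t)}(t)\le d+4\sigma.\tag{11}$$

If $\sigma\le4d$, this is at most $17d\le102\beta d$. Suppose that $\sigma>4d$, so that $\sigma_s,\sigma_t\ge\sigma/2$.

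Let $a_j(t)$ be $b_j(t)/\sigma_t-1$, clipped to $[0,1]$. Almost surely, $j$ captures $t$ exactly when $U_j\ge a_j(t)$. We claim that $|a_j(s)-a_j(t)|\le12d/\sigma$. By symmetry, assume that $u=b_j(t)/\sigma_t\le b_j(s)/\sigma_s$. If $u\ge2$, both thresholds equal 1. Otherwise,

$$\frac{b_j(s)}{\sigma_s}-u=\frac{b_j(s)-b_j(t)+u(\sigma_t-\sigma_s)}{\sigma_s}\le\frac{12d}\sigma.$$

Let $q_j$ be the probability that $j$ captures at least one of $s,t$. By the formula for $f$, it captures exactly one with probability at most $12\beta(d/\sigma)(q_j+1/T)$. If $\pi(s)\ne\pi(t)$, then the first index that captures either captures exactly one. Therefore

$$\mathbf P(\pi(s)\ne\pi(t))\le\frac{12\beta d}\sigma\sum_j\Big(q_j+\frac1T\Big)\prod_{i<j}(1-q_i)\le\frac{24\beta d}\sigma.$$

Together with (11) and $d+4\sigma\le17\sigma/4$, this gives $\|g_s-g_t\|\le102\beta d$.

**Lower bound.** Present all of $\{0,1\}^k$ with the Hamming metric. Let $h(x)=x\in\mathbb R^k$ and $\lambda=B/\sqrt k$. Then $r_\lambda(h,x)\le\sup_{u\ge0}\{\sqrt u-\lambda u\}=1/(4\lambda)$, so every permitted correction is at most $\sqrt k/4$. The outputs at antipodal points are therefore at least $\sqrt k/2$ apart.

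Enflo's inequality (1969) states that, for a Hilbert-valued map on $\{0,1\}^k$, the mean squared distance between antipodal images is at most $k$ times the mean squared distance between adjacent images. Thus $k/4\le kL^2$, and $L\ge1/2=\lambda\sqrt k/(2B)$. ∎
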